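# Optimally Smooth Learning with Hard Constraints via Band-Limited Legendre Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a feasible optimization layer can be at a prescribed accuracy. Lin, Chen and Wang proved that an admissible Legendre regularizer yields a differentiable, Lipschitz solution map onto the relative interior of the feasible region. Their theorem does not bound higher derivatives or the derivative of the inverse map. For a convex region of dimension $r$, radius $R$ and Gaussian width $\omega$, we construct one admissible regularizer whose solution map solves every linear problem to accuracy $\epsilon$ and whose $j$th derivative is at most $C^jR^2\epsilon^{-j}(\omega\sqrt{\min\{j,r\}})^{j-1}$ for all $j\ge1$. We prove a matching lower bound, with only the absolute constant $C$ changed. It holds at all orders on a single polytope, for every feasible layer, whether or not the layer comes from a regularizer. The Jacobian of our map also decays at the slowest possible rate, which is inverse-square. Finally, on any closed convex region, every strongly convex regularizer is uniformly close to an admissible one with an entire solution map and worst-case optimal derivative bounds.

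## 1. Introduction

In contextual optimization one observes side information $x$ and chooses a decision $\pi(x)$ in a closed convex set $S\subseteq\mathbb R^n$, with the aim of solving
$$\min_{\pi\in\Pi}\ \mathbb E_{(x,\xi)}\,\ell(\pi(x);\xi).$$
Lin, Chen and Wang (2026) take $\Pi$ to consist of *Legendre-regularized policies* (LRPs),
$$\pi_g=w_{F,\phi}\circ g,\qquad w_{F,\phi}(z)=\arg\min_{w\in S}\{\langle Fz,w\rangle+\phi(w)\},$$
where $g$ is learned and $\phi$ is fixed. Their main theorem states that, for an admissible $\phi$, the layer $w_{F,\phi}$ is single-valued, differentiable, Lipschitz and onto the relative interior of $S$. When the latent dimension equals $r=\dim S$, the layer has a continuous inverse, and both maps inherit further differentiability from $\phi$. They also show that admissibility is necessary for the basic properties on bounded regions. The room for improvement is therefore in the conclusions.

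Only one of those conclusions is an estimate: the Lipschitz constant is controlled by the strong convexity modulus of $\phi$. The theorem does not say how large the higher derivatives are, how quickly the Jacobian degenerates, or which regularizer is best. These questions need a normalization, since multiplying $\phi$ by a large constant flattens the layer. We use the *bias*
$$\sup_z\Big\{\langle Fz,w_{F,\phi}(z)\rangle-\min_{w\in S}\langle Fz,w\rangle\Big\},$$
the largest loss relative to the exact linear optimizer.

Take $F=I_n$, and consider regions of dimension $r$, radius at most $R$ and Gaussian width at most $\omega\in[R,R\sqrt r]$. We show that the best bound on the $j$th derivative that can be guaranteed at bias $\epsilon$ lies between $c^j\Lambda_j$ and $C^j\Lambda_j$, where $c,C>0$ are absolute constants and
$$\Lambda_j:=\frac{R^2}{\epsilon}\left(\frac{\omega\sqrt{\min\{j,r\}}}{\epsilon}\right)^{j-1}.\tag{1}$$
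Thus the first derivative is free of the dimension, each further derivative costs a factor of the width, and the dependence on the order changes at $j=r$.

Our contributions are the following.

1. On any closed convex region, we turn any strongly convex regularizer into an admissible one by a uniformly small change. The modulus is preserved, the solution map becomes entire, and all its derivatives obey explicit bounds (Theorem 1). These bounds are worst-case optimal (Corollary 1).
2. On any bounded region, we construct one admissible regularizer that attains (1) at all orders simultaneously (Theorem 2).
3. We prove the matching lower bound for arbitrary feasible layers (Theorem 3). In the worst case, restricting to Legendre regularization therefore costs only a constant factor per derivative.
4. For the regularizer of Theorem 2, we bound the Jacobian from below and show that its inverse-square decay is optimal on every bounded region (Proposition 1). This also gives a quantitative approximation result for LRPs (Proposition 2).

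**Notations.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of linear and multilinear maps, $\mathbb B(t)$ for the closed ball of radius $t$ about the origin, and $j\wedge r=\min\{j,r\}$. The symbols $S^\circ$, $\mathbb I_S$ and $\psi^*$ denote the relative interior, the $\{0,+\infty\}$-valued indicator and the convex conjugate. A compact convex set $K$ has support function $h_K(u)=\max_{y\in K}\langle u,y\rangle$ and Gaussian width $\omega(K)=\mathbb E\,h_K(G)$, where $G\sim\mathcal N(0,I)$. The Jacobian of $T$ is $JT$. For $j\ge1$, $L_j(T)$ is the Lipschitz constant of $D^{j-1}T$, with $L_j(T)=+\infty$ if $T\notin C^{j-1}$. For $T\in C^j$ it equals $\sup_u\|D^jT(u)\|$.

### 1.1. Related Literature

*Feasible layers.* The closest work is Lin et al. (2026). Berthet et al. (2020) show that random perturbation of a linear program induces a Legendre-type regularizer, and they bound the Lipschitz constant of its solution map. For Gaussian noise, the usual integration by parts (see Duchi et al. 2012 for the first order) gives the bound $R\sqrt{j!}\,(\omega/\epsilon)^j$ at bias $\epsilon$. At each fixed order this exceeds (1) by a factor of order $\omega/R$, which can be $\sqrt r$. It also keeps its factorial growth past $j=r$. The soft-radial projection of Schneider and Kuhn (2026) is a homeomorphism onto the interior whose Jacobian exists and is invertible almost everywhere.

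*Optimal smoothing.* Smoothing by a strongly convex regularizer goes back to Moreau and to Nesterov (2005). Epasto et al. (2020) study optimal trade-offs between approximation error and Lipschitz constants of soft-max maps. Samakhoana and Grimmer (2025) characterize the optimal Lipschitz-gradient smoothings of every sublinear function. These results concern $j=1$, where we claim no improvement. Higher-order upper bounds from repeated convolution appear in Agarwal and Hazan (2018) and Garg et al. (2021).

*Approximation in high dimension.* Azagra (2013) proves that convex functions on $\mathbb R^r$ are uniform limits of real-analytic convex functions. Examples in Hilbert space show that smoothing beyond a Lipschitz gradient cannot be free of the dimension (Wells 1973, Nemirovskii and Semenov 1973, Vanderwerff 1992). Tsar'kov (1997) gives lower bounds for linear smoothing in finite dimension. We know of no earlier result that is sharp jointly in the order and the dimension for feasible layers.

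Several of our tools are borrowed. The convolution kernel is that of Diakonikolas, Kane and Nelson (2010), and following a Moreau envelope by a convolution is a standard device. Our lower bound builds convex sets from spherical packings, as in Dudley (1974), and expands one block of variables at a time, as in Lindeberg's proof of the central limit theorem.

## 2. Optimally Smooth Legendre-Regularized Policies

We use the reduced coordinates of Lin et al. (2026). Let $S$ be nonempty, closed and convex, of dimension $r\ge1$. Fix $\bar w\in S^\circ$ and a matrix $N\in\mathbb R^{n\times r}$ with orthonormal columns such that $\operatorname{aff}(S)=\bar w+N\mathbb R^r$. Put
$$Y:=\{y:\bar w+Ny\in S^\circ\},\qquad K:=\operatorname{cl}(Y),\qquad d(y):=\operatorname{dist}(y,\partial K).$$
A regularizer $\phi$ equals $+\infty$ off $\operatorname{aff}(S)$, and we identify it with $\psi(y)=\phi(\bar w+Ny)$.

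### 2.1. Admissible Legendre Regularizers

**Definition 1** (Lin et al. 2026). A proper lower semicontinuous convex function $\psi$ with $\operatorname{int}(\operatorname{dom}\psi)=Y$ is *admissible* if it is $\mu$-strongly convex for some $\mu>0$, it is essentially smooth, and $\psi^*$ is twice differentiable on $\mathbb R^r$.

A proper lower semicontinuous convex function is $\mu$-strongly convex if and only if its conjugate is finite and has a $1/\mu$-Lipschitz gradient (Rockafellar and Wets 1998, Proposition 12.60). We use this fact and the three below.

**Lemma 1.**

1. *Let $f:\mathbb R^r\to\mathbb R$ be real-analytic with $0\prec\nabla^2f\preceq I/\mu$. Then $f^*$ is $\mu$-strongly convex and essentially smooth, and $\nabla f$ is a real-analytic diffeomorphism onto $\operatorname{int}(\operatorname{dom}f^*)$. If this set is $Y$, then $f^*$ is admissible.*
2. *If $\sup_{j\ge1}L_j(T)^{1/j}<\infty$, then $T$ extends to an entire map of exponential type.*
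3. *If $T:\mathbb R^r\to\mathbb B(1)$ and $1\le i<j$, then $L_i(T)\le2L_j(T)^{i/j}$.*

*Proof.* A closed convex function is of Legendre type if and only if its conjugate is, and then the two gradients are mutually inverse bijections between the interiors of the domains (Rockafellar 1970, Theorem 26.5). Together with the preceding fact and the analytic inverse function theorem, this gives property 1. Property 2 follows from Taylor's formula.

Kolmogorov's inequality (Kolmogorov 1939) states that $\|v^{(i)}\|_\infty\le\frac\pi2\|v\|_\infty^{1-i/j}\|v^{(j)}\|_\infty^{i/j}$ for bounded $v:\mathbb R\to\mathbb R$ with Lipschitz $v^{(j-1)}$. Apply it to $t\mapsto\langle e,T(u+te')\rangle$ for unit vectors $e,e'$. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal (Banach 1938), so property 3 follows. ∎

The next lemma describes the band-limited kernel of Diakonikolas et al. (2010, Section 4), who prove estimates of the same kind. We derive the form that we need.

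**Lemma 2.** *There is a rotation-invariant random vector $Z$ in $\mathbb R^r$, with a smooth and almost everywhere positive density $p$, such that:*

1. *$\mathbb EZ=0$ and $\mathbb E\|Z\|^2=r$;*
2. *$\|\partial_{v_1}\cdots\partial_{v_j}p\|_{L^1}\le(10(j\wedge r))^{j/2}$ for all $j\ge1$ and all unit vectors $v_1,\dots,v_j$;*
3. *$\mathbb E\,h_K(Z)\le\sqrt{\pi/2}\,\omega(K)$ for every compact convex $K$.*

*Proof.* Let $\beta(\zeta)$ be the positive multiple of $(1-\|\zeta\|^2)_+$ with $\|\beta\|_{L^2}=1$. Its unitary Fourier transform $\hat\beta$ is real, radial, analytic and not identically zero. Hence $p_1:=\hat\beta^2$ is an almost everywhere positive probability density. By Plancherel's theorem,
$$\int\|x\|^2p_1(x)\,dx=\|\nabla\beta\|_{L^2}^2=\frac{4\int_0^1t^{r+1}dt}{\int_0^1(1-t^2)^2t^{r-1}dt}=\frac{r(r+4)}2 .$$
Let $\Xi$ have density $\beta^2$, let $\theta$ be uniform on the unit sphere, and put $\kappa=\sqrt{(j\wedge r)/r}$. Since $\Xi$ is rotation-invariant and $\|\Xi\|\le1$, every unit vector $v$ satisfies
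$$\mathbb E\langle v,\Xi\rangle^{2j}\le\mathbb E\,\theta_1^{2j}=\frac{1\cdot3\cdots(2j-1)}{r(r+2)\cdots(r+2j-2)}\le\min\{1,(j/r)^j\}=\kappa^{2j}.$$
For $I\subseteq\{1,\dots,j\}$, Plancherel's theorem and Hölder's inequality give
$$\Big\|\Big(\prod_{i\in I}\partial_{v_i}\Big)\hat\beta\Big\|_{L^2}^2=\mathbb E\prod_{i\in I}\langle v_i,\Xi\rangle^2\le\kappa^{2|I|}.$$
The Leibniz rule and the Cauchy–Schwarz inequality now yield $\|\partial_{v_1}\cdots\partial_{v_j}p_1\|_{L^1}\le(2\kappa)^j$.

Let $Z$ be $\sqrt{2/(r+4)}$ times a vector with density $p_1$. Property 1 holds, and property 2 follows from $4\kappa^2(r+4)/2\le10(j\wedge r)$. For property 3, use $\mathbb Eh_K(Z)=\mathbb E\|Z\|\,\mathbb Eh_K(\theta)$ and $\omega(K)=\mathbb E\|G\|\,\mathbb Eh_K(\theta)$, together with $\mathbb E\|Z\|\le\sqrt r$ and $\mathbb E\|G\|\ge\mathbb E\|G\|_1/\sqrt r=\sqrt{2r/\pi}$. ∎

### 2.2. Feasible Layers and Their Bias

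Let $F\in\mathbb R^{n\times k}$ be such that $B:=N^\top F$ has rank $r$. For admissible $\psi$, Theorem 1 of Lin et al. (2026) gives
$$w_{F,\phi}(z)=\bar w+NT_\psi(-Bz),\qquad T_\psi:=\nabla\psi^*.$$
Therefore $L_j(w_{F,\phi})\le\|B\|^jL_j(T_\psi)$, with equality for $F=I_n$ and for $F=N$. We state all results for the reduced map.

**Definition 2.** A *feasible layer* for a compact convex set $K\subseteq\mathbb R^r$ is any map $T:\mathbb R^r\to K$. Its *bias* is
$$\operatorname{bias}(T):=\sup_u\{h_K(u)-\langle u,T(u)\rangle\}.$$

For $T=T_\psi$ this agrees with the definition in Section 1. Since $T_\psi(u)$ maximizes $\langle u,y\rangle-\psi(y)$,
$$\operatorname{bias}(T_\psi)\le\sup_Y\psi-\inf_Y\psi.\tag{2}$$
For any feasible layer, $K$ contains the ball of radius $d(T(u))$ about $T(u)$. Hence
$$\|u\|\,d(T(u))\le\operatorname{bias}(T).\tag{3}$$

### 2.3. Examples

The logarithmic, entropic and perturbation layers of Lin et al. (2026), each with its single parameter $\tau$, do not attain (1). Consider the box $\{|y_i|\le\alpha_i\}$ with $\alpha_1=1$ and $\alpha_2=\dots=\alpha_r=r^{-1/2}$. It lies in $\mathbb B(\sqrt2)$, and $\sum_i\alpha_i\ge\sqrt r$. At each fixed order, Theorem 2 will give $L_j=O(r^{(j-1)/2}\epsilon^{-j})$.

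For all three layers, the first coordinate of $T(u)$ is a fixed bounded nonconstant function of $u_1/\tau$. So $L_j(T)\ge c_j\tau^{-j}$, where $c_j$ denotes a positive constant depending only on $j$.

**2.3.1. LRP-Log.** The point $y=T(u)$ solves $u_i=2\tau y_i/(\alpha_i^2-y_i^2)$. Coordinate $i$ loses $2\tau|y_i|/(\alpha_i+|y_i|)$, so the bias is $r\tau$. At bias $\epsilon$ we get $L_j\ge c_jr^j\epsilon^{-j}$.

**2.3.2. LRP-Ent and LRP-Ptb.** The coordinates are $\alpha_i\tanh(u_i/(2\tau))$ and $\alpha_i(2\Phi(u_i/\tau)-1)$ respectively, where $\Phi$ is the standard normal distribution function. In both cases the bias is a positive constant times $\tau\sum_i\alpha_i$. At bias $\epsilon$ we get $L_j\ge c_jr^{j/2}\epsilon^{-j}$. Moreover, the smallest eigenvalue of the Jacobian decays at least exponentially along the first axis.

### 2.4. Resulting Solution Map

Our first result applies to bounded and unbounded regions. The starting regularizer may be any admissible one. It may also be inadmissible, like $\frac\mu2\|y\|^2+\mathbb I_K$ on a bounded region.

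**Theorem 1.** *Let $\psi_0$ be proper, lower semicontinuous and $\mu$-strongly convex, with $\operatorname{int}(\operatorname{dom}\psi_0)=Y$. For $\epsilon>0$ define*
$$f(u):=\mathbb E\,\psi_0^*(u+\sigma Z),\qquad\sigma:=\sqrt{2\mu\epsilon/r},\qquad\psi:=f^*.$$
*Then the following hold:*

1. *$\psi$ is admissible with modulus $\mu$, and $T_\psi$ is a real-analytic diffeomorphism from $\mathbb R^r$ onto $Y$ that extends to an entire map of exponential type;*
2. *$\psi_0-\epsilon\le\psi\le\psi_0$, and $\sup_u\|T_\psi(u)-\nabla\psi_0^*(u)\|\le\sqrt{2\epsilon/\mu}$;*
3. *for every $j\ge1$,*
$$L_j(T_\psi)\le\frac1\mu\left(\frac{5r(j\wedge r)}{\mu\epsilon}\right)^{(j-1)/2}.$$

*Proof.* Put $f_0=\psi_0^*$ and $T_0=\nabla f_0$. Since $f_0$ is convex with $1/\mu$-Lipschitz gradient, property 1 of Lemma 2 gives
$$f_0\le f\le f_0+\frac{\sigma^2r}{2\mu}=f_0+\epsilon.$$
So $f$ is finite and convex, and $\psi^*=f$. Taking conjugates gives $\psi_0-\epsilon\le\psi\le\psi_0$. In particular $\operatorname{dom}\psi=\operatorname{dom}\psi_0$. By dominated convergence, $T(u):=\nabla f(u)=\mathbb E\,T_0(u+\sigma Z)$. Hence $\|T(u)-T_0(u)\|\le\sigma\sqrt r/\mu=\sqrt{2\epsilon/\mu}$, which proves item 2.

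By Rademacher's theorem, $JT_0$ exists almost everywhere. It is symmetric and satisfies $0\preceq JT_0\preceq I/\mu$ almost everywhere. Dominated convergence for difference quotients gives
$$JT(u)=\mathbb E\,JT_0(u+\sigma Z).\tag{4}$$
This is the convolution of a bounded function with the density of $\sigma Z$. Placing $j-1$ further derivatives on the density and using property 2 of Lemma 2, we obtain
$$L_j(T)\le\frac1\mu\left(\frac{\sqrt{10(j\wedge r)}}{\sigma}\right)^{j-1}.\tag{5}$$
This is item 3. Since $j\wedge r\le r$, property 2 of Lemma 1 shows that $T$ is entire of exponential type.

It remains to show that $JT\succ0$. Suppose $\langle v,JT(u)v\rangle=0$ for some $u$ and some $v\ne0$. The density of $Z$ is positive almost everywhere, so (4) forces $\langle v,JT_0v\rangle=0$ almost everywhere. The Lipschitz function $\langle v,T_0\rangle$ is then constant on almost every line parallel to $v$, and by continuity on every such line. Thus $f_0(tv)=f_0(0)+\lambda t$ for some $\lambda$ and all $t\in\mathbb R$.

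On the other hand, $f_0(tv)\ge t\langle v,y\rangle-\psi_0(y)$ for all $y\in Y$. Letting $t\to\pm\infty$ gives $\langle v,y\rangle=\lambda$ throughout the open set $Y$, a contradiction. Property 1 of Lemma 1 now gives item 1. ∎

On a bounded region we add two steps. We choose $\psi_0$ so that its solution map is linear and well conditioned on a set that the noise is likely to hit. After convolving, we average along rays, which carries that conditioning to all of $\mathbb R^r$ while keeping the bias bounded.

**Theorem 2.** *Suppose $\mathbb B(\rho)\subseteq K\subseteq\mathbb B(R)$ with $\rho>0$, and let $\omega$ be any number with $\omega(K)\le\omega\le R\sqrt r$. For every $\epsilon>0$ there is an admissible $\psi$ such that $T=T_\psi$ is a real-analytic diffeomorphism onto $Y$, extends to an entire map of exponential type, and satisfies:*

1. *$\operatorname{bias}(T)\le\epsilon$;*
2. *$L_j(T)\le76^{\,j-1}\Lambda_j$ for every $j\ge1$;*
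3. *for every $u\in\mathbb R^r$,*
$$JT(u)\succeq\frac{\rho\,\omega\,\epsilon}{4\sqrt r\,(\epsilon+4R\|u\|)^2}\,I;$$
4. *for every $y\in Y$,*
$$\|T^{-1}(y)\|\le\frac\epsilon{d(y)},\qquad\|J(T^{-1})(y)\|\le\frac{100\sqrt r\,R^2\epsilon}{\rho\,\omega\,d(y)^2}.$$

The choice $\omega=R\sqrt r$ is always allowed, and it removes the dimension from items 3 and 4.

*Proof.* Write $h=h_K$ and set
$$\mu=\frac\epsilon{2R^2},\qquad\sigma=\frac\epsilon{24\omega},\qquad\gamma=\frac{\epsilon\sqrt r}{3\omega},\qquad\delta=\frac\epsilon{4R}.$$

*Construction.* Define
$$H(u):=\max_{\|y\|\le\rho}\Big\{\langle u,y\rangle-\frac\gamma{2\rho}\|y\|^2\Big\},\qquad\chi:=\max\{h,\ H+\epsilon/2\},\qquad\psi_0:=\chi^*+\frac\mu2\|\cdot\|^2.$$
We have $H(u)=\rho\|u\|^2/(2\gamma)$ for $\|u\|\le\gamma$, and $0\le H(u)\le\rho\|u\|\le h(u)$ for all $u$. Thus $h\le\chi\le h+\epsilon/2$, and so $\mathbb I_K-\epsilon/2\le\chi^*\le\mathbb I_K$. It follows that $\psi_0$ is $\mu$-strongly convex, has domain $K$, and takes values in $[-\epsilon/2,\epsilon/4]$ there. Consequently,
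$$h-\epsilon/4\le\psi_0^*\le h+\epsilon/2.\tag{6}$$
Let $T_0=\nabla\psi_0^*$, $f(u)=\mathbb E\,\psi_0^*(u+\sigma Z)$ and $T_1=\nabla f$. Theorem 1 applies with tolerance $\sigma^2r/(2\mu)$, so $T_1$ maps into $Y$ and satisfies (4) and (5). Our layer is
$$T(u):=\int_0^1T_1(su)\,ds,\tag{7}$$
which takes values in $K$ by convexity.

*Bias.* Property 3 of Lemma 2 gives
$$\mathbb E\,h(\sigma Z)\le\sqrt{\pi/2}\;\epsilon/24\le\epsilon/16.\tag{8}$$
By (7), $\langle u,T(u)\rangle=f(u)-f(0)$. Using $f\ge\psi_0^*$, (6) and (8), we find
$$h(u)-\langle u,T(u)\rangle=h(u)-f(u)+f(0)\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon{16}\le\epsilon.$$

*Upper bounds on derivatives.* Differentiating (7) gives $L_j(T)\le L_j(T_1)/(j+1)\le L_j(T_1)/2$. Item 2 follows from (5), because $1/(2\mu)=R^2/\epsilon$ and $24\sqrt{10}<76$. By Lemma 1, $T$ is entire of exponential type.

*Lower bound on the Jacobian.* The set
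$$U:=\{v:\|v\|<\gamma,\ h(v)<\epsilon/2\}$$
is open and convex and contains $0$. On it, $\chi(v)=\epsilon/2+\rho\|v\|^2/(2\gamma)$.

Given $v\in U$, put $y=v/(\mu+\gamma/\rho)$ and $v'=(\gamma/\rho)y$. The point $v'$ lies between $0$ and $v$, so $v'\in U$ and $\nabla\chi(v')=y$. Hence $v'\in\partial\chi^*(y)$ and $v=v'+\mu y\in\partial\psi_0(y)$. This shows that $T_0(v)=v/(\mu+\gamma/\rho)$ on $U$. Since $\rho\omega\le R^2\sqrt r$,
$$\mu+\frac\gamma\rho\le\Big(\frac12+\frac13\Big)\frac{\epsilon\sqrt r}{\rho\omega},\qquad\text{so}\qquad JT_0\succeq\frac{\rho\omega}{\epsilon\sqrt r}\,I\quad\text{on }U.$$

Since $h\ge0$, Markov's inequality shows that the events $\{h(\sigma Z)\ge\epsilon/4\}$ and $\{\|Z\|\ge2\sqrt r\}$ each have probability at most $1/4$. Outside their union, every $u$ with $\|u\|\le\delta$ satisfies
$$h(u+\sigma Z)<R\delta+\frac\epsilon4=\frac\epsilon2,\qquad\|u+\sigma Z\|<\delta+2\sigma\sqrt r\le\gamma.$$
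So $u+\sigma Z\in U$ with probability at least $1/2$. By (4), $JT_1(u)\succeq\frac{\rho\omega}{2\epsilon\sqrt r}I$ whenever $\|u\|\le\delta$.

For arbitrary $u$, put $s_0=\delta/(\delta+\|u\|)=\epsilon/(\epsilon+4R\|u\|)$. As $JT_1\succeq0$ everywhere,
$$JT(u)=\int_0^1s\,JT_1(su)\,ds\succeq\frac{s_0^2}2\cdot\frac{\rho\omega}{2\epsilon\sqrt r}\,I,$$
which is item 3.

*Admissibility and the inverse.* The matrix $JT$ is symmetric. Thus $T=\nabla\tilde f$ for a real-analytic $\tilde f$ with $0\prec\nabla^2\tilde f\preceq(R^2/\epsilon)I$. Put $\psi=\tilde f^*$. By Lemma 1, the image of $T$ is the open convex set $Y'=\operatorname{int}(\operatorname{dom}\psi)$, and $Y'\subseteq K$.

Item 1 gives $\langle u,T(tu)\rangle\ge h(u)-\epsilon/t$ for $t>0$. So $Y'$ and $K$ have the same support function, and therefore $Y'=Y$. Hence $\psi$ is admissible and $T=T_\psi$.

Finally, let $y=T(u)$. By (3), $\|u\|\le\epsilon/d(y)$. Since $d(y)\le R$, we get $\epsilon+4R\|u\|\le5R\epsilon/d(y)$. Inverting the inequality in item 3 gives item 4. ∎

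Inverse-square estimates such as those in items 3 and 4 are familiar from self-concordant barriers (Nesterov and Nemirovskii 1994), where the bias bound involves the barrier parameter. Here they hold together with item 2, and no barrier parameter appears. If only items 1 and 2 are wanted, the same proof works with $\chi=h$, since $JT\succ0$ then follows from Theorem 1. In that case $T$ is an average of Euclidean projections onto $K$.

### 2.5. Optimality of the Solution Map

We now show that item 2 of Theorem 2 cannot be improved, even by layers that are not gradients and that are tailored to a single order $j$.

**Theorem 3.** *Let $c=10^{-8}$. For every $r\ge1$, $R>0$ and $\omega\in[R,R\sqrt r]$, there is a polytope $K\subseteq\mathbb B(R)$ in $\mathbb R^r$, with $0\in\operatorname{int}K$ and $\omega(K)\le\omega$, that has the following property. For every $\epsilon>0$, every feasible layer $T:\mathbb R^r\to K$ with $\operatorname{bias}(T)\le\epsilon$ satisfies*
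$$L_j(T)\ge c^j\Lambda_j\qquad\text{for all }j\ge1.$$

The main step is the next lemma. In dimension $40q$, a spherical packing has more points than the dimension of the space of polynomials of degree at most $q$. This yields a polytope on which no polynomial layer of degree below $q$ can be accurate. On a product of copies of that polytope, the losses of the factors add up.

**Lemma 3.** *For every integer $q\ge1$ there is a polytope $Q_q$ in the unit ball of $\mathbb R^{40q}$ with the following property. Let $m\ge1$ be an integer, let $s>0$, and put $P=(s/\sqrt m)\,Q_q^m\subseteq\mathbb R^{40qm}$. Every feasible layer $T$ for $P$ with $\operatorname{bias}(T)\le1$ satisfies*
$$L_j(T)\ge\frac{j!}{8^{j+1}}\,s^2(s\sqrt m)^{j-1},\qquad1\le j\le q.$$

*Proof.* Choose a maximal subset $\{x_1,\dots,x_M\}$ of $\{\pm(40q)^{-1/2}\}^{40q}$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, at most a fraction $e^{-5q}$ of this discrete cube has inner product greater than $1/2$ with a given $x_i$. Maximality gives
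$$M\ge e^{5q}>(41e)^q\ge\binom{41q}q.$$
The last number is the dimension of the space of polynomials of degree at most $q$ on $\mathbb R^{40q}$. So there are real numbers $a_i$ such that
$$\sum_i|a_i|=1,\qquad\sum_ia_i\,\varpi(x_i)=0\quad\text{for every polynomial $\varpi$ of degree at most }q.\tag{9}$$
In particular, the positive $a_i$ sum to $1/2$ and the negative ones to $-1/2$. Put $Q_q=\operatorname{conv}\{x_i:a_i>0\}$. Then $h_{Q_q}(x_i)=1$ if $a_i>0$, and $h_{Q_q}(x_i)\le1/2$ if $a_i<0$. Thus
$$\sum_ia_i\,h_{Q_q}(x_i)\ge1/4.\tag{10}$$

Let $\alpha=s/\sqrt m$, and assume that $L:=L_j(T)$ is finite. Split $u=(u_1,\dots,u_m)$ and $T=(T_1,\dots,T_m)$ into blocks, and define
$$\Delta_l(u):=\alpha\,h_{Q_q}(u_l)-\langle u_l,T_l(u)\rangle.$$
Feasibility gives $\Delta_l\ge0$, and the bias bound gives $\sum_l\Delta_l\le1$.

Fix $t>0$, an index $l$, and all blocks other than $u_l$. By Taylor's theorem at $u_l=0$, the map $T_l$ equals a polynomial in $u_l$ of degree at most $j-1$, up to an error of norm at most $L\|u_l\|^j/j!$. The inner product of this polynomial with $u_l$ has degree at most $j\le q$. Therefore (9) and (10) give
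$$\sum_i|a_i|\,\Delta_l\big|_{u_l=tx_i}\ \ge\ \sum_ia_i\,\Delta_l\big|_{u_l=tx_i}\ \ge\ \frac{\alpha t}4-\frac{Lt^{j+1}}{j!}.$$

Now draw the blocks independently, each equal to $tx_i$ with probability $|a_i|$. The left-hand side above is the conditional expectation of $\Delta_l$ given the other blocks. Taking expectations and summing over $l$,
$$1\ge\frac{m\alpha t}4-\frac{mLt^{j+1}}{j!}.$$
The choice $t=8/(m\alpha)$ gives $L\ge j!\,(s\sqrt m)^{j+1}/(m\,8^{j+1})$, as claimed. ∎

*Proof of Theorem 3.* Replacing $K$, $\omega$ and $T$ by $K/R$, $\omega/R$ and $u\mapsto T(\epsilon u/R)/R$ multiplies both $L_j(T)$ and $\Lambda_j$ by $\epsilon^jR^{-j-1}$. So we may assume that $R=\epsilon=1$ and $1\le\omega\le\sqrt r$. Put $c_1=10^{-5}$. We first construct $K$ and an integer $q_*$ with $r/160<q_*\le r$ such that
$$L_j(T)\ge c_1^j(\omega\sqrt j)^{j-1},\qquad1\le j\le q_*.\tag{11}$$

*Small dimension.* If $r<80$, take $K=[-1/r,1/r]^r$ and $q_*=1$. The radius and the Gaussian width of $K$ are at most $1$. Let $e$ be a coordinate vector. Adding the bias inequalities at $\pm te$ gives
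$$2t/r-2\le t\langle e,T(te)-T(-te)\rangle\le2t^2L_1(T).$$
With $t=2r$ we get $L_1(T)\ge1/(4r^2)\ge c_1$.

*The polytope for $r\ge80$.* Let $q$ range over the powers of two in $[1,r/80]$, and let $q_*$ be the largest. Define
$$m_q=\max\Big\{1,\Big\lfloor\frac{\omega^2}{80q}\Big\rfloor\Big\},\qquad s_q=\frac\omega{16\sqrt{qm_q}},\qquad P_q=\frac{s_q}{\sqrt{m_q}}\,Q_q^{m_q}.$$
We have $40qm_q\le r/2$ and $\max\{1,\omega^2/(160q)\}\le m_q\le\omega^2$. Hence
$$s_q\le0.8,\qquad\frac1{256q}\le s_q^2\le\frac{\omega^2}{256q}.\tag{12}$$
Place $P_q$ in the first $40qm_q$ coordinates of $\mathbb R^r$, and let $\Pi_q$ be the projection onto those coordinates. There are at most $r/80$ values of $q$, so we can choose distinct coordinate vectors $e^{(q)}$ among the last $\lceil r/2\rceil$ coordinates. With $\eta=1/(5r)$, put
$$K:=\operatorname{conv}\Big([-\eta/2,\eta/2]^r\ \cup\ \bigcup_q\big(P_q+\eta e^{(q)}\big)\Big).$$
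Then $0\in\operatorname{int}K$ and $K\subseteq\mathbb B(1)$. As in the Cayley embedding of polytopes, $P_q+\eta e^{(q)}$ is the face of $K$ on which $\langle e^{(q)},\cdot\rangle$ attains its maximum $\eta$.

To bound the width, let $X_q=s_q\|\Pi_qG\|$, so that $h_K(G)\le\max_qX_q+\eta\|G\|_1$. We have $\mathbb EX_q\le\sqrt{40}\,\omega/16$. The Gaussian Poincaré inequality gives $\operatorname{Var}X_q\le s_q^2$. By (12) and $\sum_q1/q\le2$,
$$\omega(K)\le\max_q\mathbb EX_q+\Big(\sum_q\operatorname{Var}X_q\Big)^{1/2}+\frac15\le\frac{\sqrt{40}+\sqrt2}{16}\,\omega+\frac15\le\omega.$$

*Restriction to a face.* Fix $j\le q_*$ with $L_j(T)<\infty$, and choose $q$ with $j\le q<2j$. For $u\in\mathbb R^{40qm_q}\subseteq\mathbb R^r$ and $\tau>0$, let $T^\tau(u)=\Pi_qT(u+\tau e^{(q)})$. Since $h_K(u+\tau e^{(q)})\ge h_{P_q}(u)+\tau\eta$, the bias bound implies
$$\big[h_{P_q}(u)-\langle u,T^\tau(u)\rangle\big]+\tau\big[\eta-\langle e^{(q)},T(u+\tau e^{(q)})\rangle\big]\le1.\tag{13}$$
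The first bracket is at least $-2\|u\|$ and the second is nonnegative. So the second tends to $0$ as $\tau\to\infty$, and every cluster point of $T^\tau(u)$ lies in $P_q$.

By property 3 of Lemma 1, the maps $T^\tau$ and their derivatives up to order $j-1$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem they converge locally in $C^{j-1}$, along some sequence $\tau\to\infty$, to a map $T^\infty$ with $L_j(T^\infty)\le L_j(T)$. This map is a feasible layer for $P_q$, and its bias is at most $1$ by (13). Lemma 3, (12) and $j!\ge(j/e)^j$ give
$$L_j(T)\ge\frac{(j/e)^j}{8^{j+1}}\cdot\frac1{512j}\Big(\frac\omega{16\sqrt{2j}}\Big)^{j-1}=\frac1{2^{15}e}\Big(\frac{\omega\sqrt j}{128\sqrt2\,e}\Big)^{j-1}.$$
This proves (11).

*High orders.* In either case, let $j>i:=q_*$. Since $\omega\le\sqrt r<\sqrt{160\,i}$, we have $2\omega\sqrt i\le26\,i\le26^i$. Property 3 of Lemma 1 and (11) give
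$$L_j(T)^{1/j}\ge\Big(\frac{L_i(T)}2\Big)^{1/i}\ge\frac{c_1\,\omega\sqrt i}{(2\omega\sqrt i)^{1/i}}\ge\frac{c_1\,\omega\sqrt r}{26\sqrt{160}}\ge c\,\omega\sqrt r.$$
As $\omega\sqrt r\ge1$, we conclude that $L_j(T)\ge c^j(\omega\sqrt r)^{j-1}\ge c^j\Lambda_j$. ∎

The same polytopes show that Theorem 1 is optimal in the worst case.

**Corollary 1.** *For all $r\ge1$ and $\mu,\epsilon>0$ there is a full-dimensional polytope $K\subseteq\mathbb R^r$ such that every admissible $\psi$ with $|\psi(y)-\frac\mu2\|y\|^2|\le\epsilon$ on $Y$ satisfies*
$$L_j(T_\psi)\ge\frac{(2c/5)^j}\mu\left(\frac{r(j\wedge r)}{\mu\epsilon}\right)^{(j-1)/2}\qquad\text{for all }j\ge1.$$

*Proof.* Take the polytope of Theorem 3 with $R=\sqrt{\epsilon/\mu}$ and $\omega=R\sqrt r$. By (2), the bias of $T_\psi$ is at most $\mu R^2/2+2\epsilon=5\epsilon/2$. Apply Theorem 3 with this bias. ∎

We turn to the Jacobian, and write $s_{\min}$ for the smallest singular value.

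**Proposition 1.** *Let $K$ be compact and convex, and let $T$ be a $C^1$ feasible layer with $\operatorname{bias}(T)\le\epsilon$. For every $t>0$,*
$$\min_{\|u\|\le t}s_{\min}(JT(u))\le\frac{4\epsilon}{t^2}.$$
*If $r\ge2$ and $K=\operatorname{conv}(\mathbb B(\rho)\cup\{Re_1\})$ with $0<\rho\le R$, the right-hand side can be replaced by $4\rho\epsilon/(Rt^2)$.*

*Proof.* Call the minimum $s$, and assume $s>0$. Put $u_0=te_1/2$ and $y_0=T(u_0)$. For a unit vector $v$, the field $JT(u)^{-1}v$ is continuous and has norm at most $1/s$ on $u_0+\mathbb B(t/2)$. By Peano's theorem, $\dot u=JT(u)^{-1}v$ has a solution in this ball that starts at $u_0$ and is defined on $[0,st/2]$. Along it, $T(u(\tau))=y_0+\tau v$. Hence $d(y_0)\ge st/2$. By (3), $d(y_0)\le2\epsilon/t$, and the first claim follows.

For the second claim, the unit vectors $\nu_\pm=(\rho/R)e_1\pm\sqrt{1-\rho^2/R^2}\,e_2$ satisfy $h_K(\nu_\pm)=\rho$. So $d(y_0)\le\rho-\langle\nu_\pm,y_0\rangle$. Averaging the two inequalities and using the bias bound at $u_0$,
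$$d(y_0)\le\frac\rho R\big(R-\langle e_1,y_0\rangle\big)\le\frac{2\rho\epsilon}{Rt}.\qquad∎$$

With $\omega=R\sqrt r$ and $t\ge\epsilon/R$, Theorem 2 bounds the same minimum from below by $\rho\epsilon/(100Rt^2)$. The exponent $2$ is therefore optimal on every bounded region. For $r\ge2$, the coefficient is worst-case optimal within a factor of $400$, uniformly in $r$, $\rho$ and $R$.

### 2.6. Expressive Power of LRPs

Our regularizers are admissible, so the universal approximation result of Lin et al. (2026) applies to them. Their argument shrinks the target policy toward $\bar w$ and pulls it back through the layer. Item 4 of Theorem 2 bounds the size and regularity of the latent map produced in this way.

**Proposition 2.** *Let $F=N$, and let $\phi$ be the regularizer of Theorem 2 with $\omega=R\sqrt r$. Let $\pi:\mathcal X\to S$ be $M$-Lipschitz, and let $\delta\in(0,1)$. There is a map $g_\delta:\mathcal X\to\mathbb B(\epsilon/(\delta\rho))$, with Lipschitz constant at most $100R\epsilon M/(\delta^2\rho^3)$, such that every $g:\mathcal X\to\mathbb R^r$ satisfies*
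$$\sup_{x\in\mathcal X}\|\pi_g(x)-\pi(x)\|\le\delta R+\frac{R^2}\epsilon\sup_{x\in\mathcal X}\|g(x)-g_\delta(x)\|.$$

*Proof.* Put $y(x)=(1-\delta)N^\top(\pi(x)-\bar w)$ and $g_\delta(x)=-T^{-1}(y(x))$. The map $y$ is $M$-Lipschitz and takes values in the convex set $(1-\delta)K$, on which $d\ge\delta\rho$. Item 4 of Theorem 2 gives both bounds on $g_\delta$. Moreover, $\pi_{g_\delta}=(1-\delta)\pi+\delta\bar w$ is within $\delta R$ of $\pi$. The inequality follows from $L_1(T)\le R^2/\epsilon$. ∎

## 3. Concluding Remarks

One Legendre regularizer can achieve the best worst-case bound on every derivative of a feasible layer, together with the slowest possible rate of decay of its Jacobian. The derivative bounds are optimal up to an absolute constant per derivative, over regions of given dimension, radius and Gaussian width. We have not optimized these constants, and a particular region may admit a smoother layer. Two questions remain open: the optimal higher-order bounds for an individual region, and the practical performance of the layer (7) when its averages are estimated by sampling.
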